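# Convergent 1/M Expansions of Feedback Nash Equilibria in Analytic Deterministic Games with Many Symmetric Players and a Nondegenerate Limit

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider a nonlinear deterministic differential game of $M$ symmetric players on a finite or infinite horizon, in which the controls enter linearly and are penalized quadratically. We assume that the data are analytic with uniform bounds, and that the game with infinitely many players has a time consistent, Lipschitz, uniformly nondegenerate solution. We prove that for all large $M$ the coupled Hamilton–Jacobi equations have a classical solution which is the sum of a convergent power series in $1/M$, with coefficients independent of $M$. This yields exact Feedback Nash equilibria near a class of Linear Quadratic games, globally for a class of strongly monotone infinite horizon games, and on finite horizons on which the limit game has a decoupling field with bounded derivatives. Deviations must remain in the region considered and, on an infinite horizon, keep the state bounded (convergent to zero if there is no discount). An example shows that arbitrarily small noise can make the series diverge.

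## 1. INTRODUCTION

Papavassilopoulos (Ref. 1) observed that the symmetric Linear Feedback equilibria of a deterministic infinite horizon Linear Quadratic (LQ) game are described, for every $M$, by one Riccati equation containing the parameter $w=1/M$. Under an invertibility condition its solution is analytic at $w=0$. The limit game and a sequence of linear equations therefore determine an equilibrium of every large finite game exactly. We show that the same is true for nonlinear games.

The relation between finite and infinite populations has been studied in detail for LQ games (Refs. 2, 3). The convergence theory for feedback equilibria of nonlinear games in Refs. 4–6 relies on independent noises acting on the players. In Ref. 4 the limit value solves the master equation and approximates the $M$ player values with an error of order $1/M$. In Ref. 6 the noise intensity may vanish, but more slowly than $M^{-1/2}$. Without noise the coupled Hamilton–Jacobi equations are in general ill posed (Ref. 7), and Refs. 6 and 8 record their solvability as an open question even for monotone data. Expansions in $1/M$ to any finite order are known for uncontrolled particle systems (Ref. 9). For a single player, the passage from the LQ regulator to analytic nonlinear problems is classical (Ref. 10).

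We first reduce the games with all values of $M$ to one equation on the space of probability measures, polynomial in $w$. Our main result, Proposition 1, says that this equation has a solution analytic in $w$ near zero. It requires analytic data, a bounded marginal effect of the population on each player, and a time consistent, Lipschitz, uniformly nondegenerate limit solution. For an undiscounted infinite horizon it also requires a costless rest point. It does not require monotonicity, weak coupling, a short horizon or a large discount. Proposition 2 obtains from it exact equilibria against admissible deviations, and Proposition 3 verifies the assumptions in three classes of games. Section 4 shows that the result fails in the presence of noise.

The difficulty is that the terms multiplied by $w$ lose a derivative. We construct an algebra of functions of measures in which integration along the limit trajectories regains it. The construction uses Cauchy's majorants and the idea, familiar from the abstract Cauchy–Kowalewski theorem (Ref. 11), of trading radius of convergence for derivatives. The calculus on measures is that of Ref. 4. Our nondegeneracy condition is a uniform version of the stability notion of Ref. 12. The treatment of $1/M$ as a continuous variable comes from Ref. 1.

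## 2. PROBLEM STATEMENT

Player $i$ has state $x_i\in R^n$ and control $u_i\in R^\ell$. The dynamics and costs are

$$\frac{dx_i}{dt}=f(x_i,z)+B_1u_i+\frac{B_2}{M}\sum_j u_j,\qquad z=\frac1M\sum_j\psi(x_j),\tag{1}$$

$$J_i=\int_0^T e^{-rt}\Big(q(x_i,z)+\tfrac12|u_i|^2\Big)dt+e^{-rT}g(x_i(T),z(T)).\tag{2}$$

Here $r\ge0$ and $T\le\infty$. If $T=\infty$, terminal terms and conditions are omitted, and all strategies and value functions are independent of $t$. Ref. 1 treats $\psi(x)=x$, $f=A_1x+A_2z$, $q=\frac12x^TQx$, $r=0$, $T=\infty$.

The function $\psi$ takes values in a real Banach space, so pairwise interactions are included. Indeed, let $k$ be holomorphic with bounded gradient in a strip around $R^{2n}$, and regard $\psi(y)=k(\cdot,y)-k(\cdot,0)$ as a bounded holomorphic function on a narrower strip. Then $\frac1M\sum_jk(x,x_j)=k(x,0)+z(x)$.

Let $O\subset R^n$ be open and convex. Let $\mathcal P(O)$ be the set of probability measures with compact support in $O$, with the Wasserstein distance $W_1$, and let $\mathcal M\subset\mathcal P(O)$ be open and convex. Set

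$$\mathcal D=[0,T]\times O\times\mathcal M,\qquad m_{\mathbf x}=\frac1M\sum_j\delta_{x_j},\qquad S_M=\{\mathbf x\in O^M:m_{\mathbf x}\in\mathcal M\}.$$

**Definition 1** A trajectory is admissible if it stays in $S_M$ and, in the case $T=\infty$, is bounded when $r>0$ and tends to $0$ when $r=0$.

**Definition 2** Feedback strategies are in $\epsilon$-Nash Equilibrium from a given initial time and state if they generate an admissible trajectory, and no player can gain more than $\epsilon$ by a unilateral change to a locally square integrable control that generates an admissible trajectory. For $\epsilon=0$ they are in Nash Equilibrium.

The derivative $\delta\varphi$ of a function of a measure is defined by

$$\varphi(m')-\varphi(m)=\int_0^1\!\!\int\delta\varphi\big(m+\theta(m'-m),y\big)\,d(m'-m)(y)\,d\theta,$$

and is normalized to vanish at a fixed $y\in O$. We write $D_m\varphi=D_y\delta\varphi$. A function on $\mathcal D$ is smooth if all the $\delta^k\varphi(t,x,m,y_1,\dots,y_k)$ and their derivatives in $x,y_1,\dots,y_k$ exist and are jointly continuous.

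In the limit game each player takes as given the path $\zeta=(z,v)$, where $v$ is the average control. His Hamiltonian is

$$h(x,\pi,\zeta)=\pi\cdot(f(x,z)+B_2v)+q(x,z)-\tfrac12|B_1^T\pi|^2.$$

Dot products and squares in such formulae are extended bilinearly to complex arguments. If the population has distribution $m$ at time $t$, the state and costate at time $t+\tau$ of the player who starts at $y\in O$ satisfy

$$\begin{aligned}&\dot X=h_\pi(X,\Pi,\zeta),\qquad \dot\Pi=r\Pi-h_x(X,\Pi,\zeta),\qquad \zeta=\int(\psi(X),-B_1^T\Pi)\,dm(y),\\&X_0=y,\qquad \Pi_{T-t}=g_x(X_{T-t},z_{T-t}).\end{aligned}\tag{3}$$

The linearization of (3), with data $d_0,\dots,d_3$, is

$$\begin{aligned}&\dot\xi=Dh_\pi[\xi,p,\omega]+d_1,\qquad \dot p=rp-Dh_x[\xi,p,\omega]+d_2,\\&\omega=\int(D\psi(X)\xi,-B_1^Tp)\,dm(y),\qquad \xi_0=d_0,\qquad p_{T-t}=Dg_x[\xi,\omega]+d_3.\end{aligned}\tag{4}$$

We make the following assumptions, for some constant $L$.

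**A1** (Limit solution). For each $(t,m)$ a solution $X_\tau(t,y,m),\Pi_\tau(t,y,m)$ of (3) is given. It is $L$-Lipschitz in $(y,m)$, and $P=\Pi_0$ is continuous on $\mathcal D$. If $m_\tau$ is the image of $m$ under $X_\tau$, then

$$F_\tau(t,x,m)=(t+\tau,X_\tau(t,x,m),m_\tau)$$

belongs to $\mathcal D$, and the solution that starts there is the continuation of the original one.

**A2** (Analytic data). The functions $\psi,h,g$ are holomorphic on the complex balls of radius $1/L$ about the points where these solutions evaluate them. On these balls $D\psi,\ h_\zeta,\ D^2h,\ g_z,\ D^2g$ are bounded by $L$.

**A3** (Nondegeneracy). For each $(t,m)$ and all bounded data, continuous in $\tau$ and Borel in $y$, the system (4) has exactly one bounded solution. Its supremum norm is at most $L$ times that of the data. The same holds for each single $y$ when $\omega$ is replaced by $0$.

**A4** (Only when $T=\infty$ and $r=0$). We have $0\in O$ and $\delta_0\in\mathcal M$, the solution starting at $(0,\delta_0)$ is $X=\Pi=0$, and $q$ and $q_zD\psi(0)$ vanish at $(0,\psi(0))$.

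By A1, $F_\tau$ is the flow of the vector field

$$b(t,x,m)=f-B_1B_1^TP(t,x,m)-B_2B_1^T\!\int P(t,y,m)\,dm(y).$$

Here and below $f,q,g$ are evaluated at $z=\int\psi\,dm$. The letter $C$ denotes constants that depend only on $L,n,\ell,B_1,B_2$.

## 3. NASH SOLUTION

We seek the value of player $i$ in the form $V_i=U(t,x_i,m_{\mathbf x})$. Set $w=1/M$ and

$$\mathcal GU(x,m,y)=B_1^TD_mU(x,m,y)+B_2^T\Big(D_xU(x,m)+\int D_mU(x,m,y')\,dm(y')\Big),$$

where the argument $t$ is suppressed. Since $D_{x_j}V_i=\delta_{ij}D_xU+wD_mU(x_i,m_{\mathbf x},x_j)$, along (1) we have

$$\frac{dV_i}{dt}=\partial_tU+f\cdot D_xU+\int f(y,z)\cdot D_mU\,dm+u_i\cdot B_1^TD_xU+w\sum_ju_j\cdot\mathcal GU(x_i,m,x_j).\tag{5}$$

The sum of (5) and $\frac12|u_i|^2$ is minimized by $u_i=u(t,x_i,m_{\mathbf x})$, where

$$u=-B_1^TD_xU(x,m)-w\,\mathcal GU(x,m,x).\tag{6}$$

Substituting (6) for all players, we find that the $M$ Hamilton–Jacobi equations hold if $U(T)=g$ and

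$$\begin{aligned}rU-\partial_tU&-f\cdot D_xU-\int f(y,z)\cdot D_mU\,dm(y)+\tfrac12|B_1^TD_xU|^2\\&+\int\mathcal GU(x,m,y)\cdot B_1^TD_xU(y,m)\,dm(y)-q\\&=-w\int\mathcal GU(x,m,y)\cdot\mathcal GU(y,m,y)\,dm(y)+\tfrac12w^2|\mathcal GU(x,m,x)|^2.\end{aligned}\tag{7}$$

This equation makes sense on all of $\mathcal D$ for every complex $w$. At $w=0$ it is the master equation.

We begin with $w=0$. Let $U_0(t,x,m)$ be the cost along the solution of (3). For $\mathbf j=(j_0;j_1,\dots,j_k)$ with $j_0,k\ge0$ and $j_1,\dots,j_k\ge1$, write

$$\partial^{\mathbf j}=D_x^{j_0}D_{y_1}^{j_1}\cdots D_{y_k}^{j_k}\delta^k,\qquad |\mathbf j|=j_0+\dots+j_k,\qquad \Lambda_{\mathbf j}=C^{|\mathbf j|}\,k!\,j_0!\cdots j_k!.$$

**Lemma 1** The functions $X_\tau,P,U_0$ are smooth, $D_xU_0=P$, and $U_0$ solves (7) for $w=0$. There is $\lambda>0$, depending only on $L$, such that for $|\mathbf j|\ge1$

$$|\partial^{\mathbf j}P|\le\Lambda_{\mathbf j},\qquad|\partial^{\mathbf j}X_\tau|\le\Lambda_{\mathbf j}e^{-\lambda\tau}.$$

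Moreover $|\partial^{\mathbf j}U_0|\le\Lambda_{\mathbf j}$ if $k\ge1$, and $|\partial^{\mathbf j}X_\tau|\le\Lambda_{\mathbf j}\tau e^{-\lambda\tau}$ unless $\partial^{\mathbf j}=D_x$.

**Proof**
Let $\mathcal B_\lambda$ be the space of continuous complex paths with norm $\sup_\tau e^{\lambda\tau}|\cdot|$. Multiplying the unknowns of (4) by $e^{\pm\lambda\tau}$ changes the coefficients by $\lambda$. Hence, for $\lambda$ small, A3 also holds in $\mathcal B_{\pm\lambda}$, with constant $2L$.

Fix $(t,m)$ and its path $\zeta$. First take the aggregate as a parameter $\zeta'$. By A2, the second part of A3 and the holomorphic implicit function theorem, the individual equations in (3) have a solution holomorphic in the initial point $y'$ and in $\zeta'$, for $|y'-y|$ and $\|\zeta'-\zeta\|_{\mathcal B_\lambda}$ less than $1/C$. It differs from the given solution by at most $C$ in $\mathcal B_\lambda$. By A1 and local uniqueness, the solutions based at nearby points $y$ agree. They define a function

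$$\Gamma(y,\zeta')=(\psi(X),-B_1^T\Pi).$$

Let $\mathcal E$ be the space of bounded holomorphic maps from the ball of $\zeta'$ into $\mathcal B_\lambda$. Cauchy's estimates give $\|D_y^j\Gamma(y,\cdot)\|_{\mathcal E}\le C^jj!$ for $j\ge1$. As $O$ is convex,

$$\gamma(m')=\int\Gamma(y,\cdot)\,d(m'-m)(y)$$

belongs to $\mathcal E$ and has norm at most $CW_1(m,m')$.

The consistency condition for the initial measure $m'$ is

$$\zeta'=\int\Gamma(y,\zeta')\,dm(y)+\gamma(\zeta'),\qquad\gamma=\gamma(m').$$

Its linearization in $\zeta'$ at $\gamma=0$ is boundedly invertible, because inverting it amounts to solving (4). Thus $\zeta'$ is a holomorphic function of $\gamma$ on a ball of radius $1/C$ in $\mathcal E$. The same construction works in $\mathcal B_0$. There A1 and local uniqueness identify the result with the given solution, for $m'$ near $m$.

Consequently $X_\tau$ and $P$ are, near $(x,m)$, holomorphic functions of $(x',\gamma(m'))$. Their increments are bounded by $Ce^{-\lambda\tau}$ and $C$ respectively. The increment of $X_\tau-x'$ is also bounded by $C\tau$, by the differential equation. Since $\gamma$ is affine in $m'$, Cauchy's estimates give the stated bounds for $X_\tau$ and $P$.

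If $T=\infty$, these bounds and time consistency show that each trajectory converges exponentially. Under A4 its limit is the rest point. So $U_0$ is finite. The running cost equals $h-\Pi\cdot\dot X$, and an integration by parts gives the variation of the cost with respect to $(x',\zeta')$:

$$\Pi_0\cdot dx'+\int_0^{T-t}e^{-r\tau}h_\zeta\,d\zeta'_\tau\,d\tau+e^{-r(T-t)}g_z\,dz'_{T-t}.\tag{8}$$

Thus $D_xU_0=P$. The last two terms are bounded by $C\|d\zeta'\|_{\mathcal B_\lambda}$, and Cauchy's estimates give the bounds for $U_0$.

All these derivatives are continuous in $t$, being locally uniform limits of difference quotients. Finally, let

$$\mathcal T=\partial_t+b\cdot D_x+\int b(t,y,m)\cdot D_m\,dm(y)$$

be the derivative along $F_\tau$. Time consistency shows that $U_0$ has a continuous derivative along the flow, hence also in $t$, and that $(r-\mathcal T)U_0=q+\frac12|B_1^TP|^2$. This is (7) at $w=0$. ●

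Note that $\mathcal GU_0$ is bounded, because $B_2^TP=h_v$ is. Under A4 it vanishes at $(0,\delta_0,0)$, by (8).

Now put $U=U_0+W$ and, for vector valued $\eta$,

$$\mathcal I\eta=\int\mathcal GU_0(x,m,y)\cdot B_1^T\eta(y,m)\,dm(y),\qquad \mathcal Y\eta=D_x\mathcal I\eta.$$

Equation (7) becomes

$$(r-\mathcal T)W+\mathcal ID_xW=\mathcal N(W,w),\qquad W(T)=0,\tag{9}$$

where $\mathcal N(W,w)$ is the right hand side of (7) minus

$$\tfrac12|B_1^TD_xW|^2+\int\mathcal GW(x,m,y)\cdot B_1^TD_xW(y,m)\,dm(y).$$

The left hand side of (9) corresponds to the operator $L(K_0,X)$ of Ref. 1, and it has a similar triangular structure. Fix $(t,m)$. The following operators act on bounded functions of the initial point $y$, with coefficients evaluated along the limit solution:

$$\mathbf P\xi=D_xP\,\xi+\int D_mP\,\xi\,dm,\qquad \mathbf B\xi=D_xb\,\xi+\int D_mb\,\xi\,dm,\qquad \mathbf Sp=B_1B_1^Tp+B_2B_1^T\!\int p\,dm.$$

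Write $A=D_xb$, and let $\mathbf Y$ be $\mathcal Y$ evaluated in the same way. The definitions give $f_x^T-\mathbf{PS}=A^T-\mathbf Y$. Differentiating (3) with respect to displacements of the initial points shows that the homogeneous system (4) preserves the graph $p=\mathbf P\xi$. In terms of $e=p-\mathbf P\xi$, system (4) therefore reads

$$\dot\xi=\mathbf B\xi-\mathbf Se+d_1,\qquad\dot e=(r-A^T+\mathbf Y)e+d_2-\mathbf Pd_1,\qquad \xi_0=d_0,\quad e_{T-t}=d_3.\tag{10}$$

**Lemma 2** Let $\kappa\ge0$, and let $\Psi$ be the transition matrix of $A$. If the bounded continuous functions $E,E^0$ of $(\tau,y)$ satisfy

$$E_\tau+\int_\tau^{T-t}e^{-(r+\kappa)(\tau'-\tau)}\,\Psi(\tau',\tau)^T\,\mathbf Y_{\tau'}E_{\tau'}\,d\tau'=E^0_\tau,\tag{11}$$

then

$$\|E_0\|_\infty\le\|E^0_0\|_\infty+C\int_0^{T-t}e^{-\lambda\tau}\|E^0_\tau\|_\infty\,d\tau.$$

**Proof**
We first show, by Perron's argument, that the solutions of $\dot e=(r-A^T+\mathbf Y)e$ satisfy

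$$\|e_0\|_\infty\le Ce^{-\lambda\tau_0}\|e_{\tau_0}\|_\infty.$$

For $\tau_0\le1$ this is Gronwall's inequality. Otherwise multiply $e$ by a smooth cutoff equal to $1$ before $\tau_0-1$ and to $0$ after $\tau_0$. The product solves the second equation of (10), with $d_1=0$ and with $d_2$ supported in $[\tau_0-1,\tau_0]$ and bounded by $C\|e_{\tau_0}\|_\infty$. The corresponding $\xi$ with $\xi_0=0$ is bounded, since by Lemma 1 the evolution generated by $\mathbf B$ decays exponentially. Assumption A3 in $\mathcal B_{-\lambda}$ now gives the required bound for $p_0=e_0$.

If (11) holds, then $e^{-\kappa\tau}(E-E^0)$ is bounded, vanishes at a finite terminal time, and solves the same equation with the forcing term $e^{-\kappa\tau}\mathbf YE^0$. Variation of constants completes the proof. ●

We now define the space in which (9) will be solved. The norms used at $(t,m)$ are chosen so that the flow contracts them from the first instant. For a vector $v$ at $y$ set

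$$|v|_y=\sup_\tau e^{\lambda\tau}|D_xX_\tau(t,y,m)v|.$$

Then $|v|\le|v|_y\le C|v|$, and $D_xX_\tau$ has norm at most $e^{-\lambda\tau}$ from the norm at a point to the norm at its image under $F_\tau$.

A *unit pole of order* $j\ge1$ is a functional

$$\chi\mapsto\frac1{j!}D^j\chi(y)[v_1,\dots,v_j],\qquad y\in O,\quad|v_l|_y\le1.$$

Let $|\chi|_j$ be the supremum of the absolute values of these functionals. For $j\ge2$ let $\mathfrak B_j$ be the set of unit poles of order $j$.

For $j=1$ we must also account for the reaction of the population. The derivative of the map $m\mapsto m_\tau$ in the direction $\mu$ is given by

$$\langle L_\tau\mu,\chi\rangle=\langle\mu,\chi\circ X_\tau\rangle+\int D\chi(X_\tau(y))\cdot\langle\mu,\delta X_\tau(t,y,m,\cdot)\rangle\,dm(y).$$

It preserves the class of divergences of compactly supported vector measures. In the norm dual to $|\cdot|_1$, Lemma 1 gives $\|L_\tau\|\le Ce^{-\lambda\tau}$. Let $\mathfrak B_1$ consist of the $\mu$ in this class with $\|L_\tau\mu\|\le e^{-\lambda\tau}$ for all $\tau$. Setting $[\chi]_j=\sup_{\mu\in\mathfrak B_j}|\langle\mu,\chi\rangle|$, we have

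$$[\chi]_1\le|\chi|_1\le C[\chi]_1,\qquad[\chi]_j=|\chi|_j\ \ (j\ge2),\qquad L_\tau\mathfrak B_1(t,m)\subset e^{-\lambda\tau}\mathfrak B_1(t+\tau,m_\tau).\tag{12}$$

For a smooth $\varphi$ put

$$[\varphi]_{\mathbf j}=\sup\frac1{j_0!}\Big|\big\langle\mu_1\otimes\dots\otimes\mu_k,\ D_x^{j_0}\delta^k\varphi\,[v_1,\dots,v_{j_0}]\big\rangle\Big|,$$

the supremum being over $\mathcal D$, over $|v_l|_x\le1$ and over $\mu_l\in\mathfrak B_{j_l}$. The majorant of $\varphi$ is the formal series

$$\mathbf M\varphi(s,a)=\sum_{\mathbf j}\frac1{k!}[\varphi]_{\mathbf j}\,s^{j_0}a_{j_1}\cdots a_{j_k}.$$

For a function $\varphi(t,x,m,y)$ of two points, $y$ is treated like $x$ and receives a variable $s'$. Given $0<\varepsilon\le1$, we denote by $N_\varphi(\rho)$ the restriction of $\mathbf M\varphi$ to the curve

$$s=s'=\rho,\qquad a_j=\varepsilon\rho^j.\tag{13}$$

The sign $\ll$ means inequality of all coefficients.

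By the Leibniz rule, $\mathbf M(\varphi\varphi')\ll\mathbf M\varphi\,\mathbf M\varphi'$, and restriction to $y=x$ is majorized by setting $s'=s$. When $\int\varphi\,dm(y)$ is differentiated in $m$, at most one derivative falls on $dm$. Hence

$$\mathbf M\Big(\int\varphi\,dm(y)\Big)\ll\mathbf M\varphi|_{s'=0}+\sum_{j\ge1}a_j\cdot\big(\text{coefficient of }s'^j\text{ in }\mathbf M\varphi\big),\tag{14}$$

and on the curve (13) the last sum is $\ll\varepsilon N_\varphi$. By the symmetry of $\delta^k\varphi$,

$$\mathbf M(D_x\varphi)\ll C\,\partial_s\mathbf M\varphi,\qquad\mathbf M(D_m\varphi)\ll C\sum_{j\ge1}j\,s'^{\,j-1}\,\partial_{a_j}\mathbf M\varphi.$$

The curve (13) is chosen so that both expressions are controlled by a single derivative in $\rho$:

$$N_{D_x\varphi}+\varepsilon N_{D_m\varphi}\ll C\,N_\varphi'.\tag{15}$$

Summing the bounds of Lemma 1 gives

$$N_\varphi\ll\frac C{1-C\rho}\qquad\text{for }\ \varphi=\mathcal GU_0,\quad D_x\mathcal GU_0,\quad e^{\lambda\tau}D_xX_\tau.\tag{16}$$

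**Lemma 3** There is a series $\beta(\rho)=C\rho/(1-C\rho)$ such that, for all small $\varepsilon$ and for functions of one or two points,

$$N_{\varphi\circ F_\tau}(\rho)\ll N_\varphi(\sigma_\tau(\rho)),\qquad\sigma_\tau(\rho)=\rho\,e^{-\tau(\lambda/2-\beta(\rho))}.$$

**Proof**
Let $\sigma(s,a)$ be the majorant of $X_\tau$ without its constant term, the derivatives being measured in the norm at the image point. The coefficient of $s$ is at most $e^{-\lambda\tau}$. By Lemma 1, all other coefficients carry a factor $\tau e^{-\lambda\tau}$. On the curve (13) we obtain

$$\sigma(\rho,a)\ll\rho e^{-\lambda\tau}\Big(1+\frac{C\tau(\varepsilon+\rho)}{1-C\rho}\Big),\qquad\sigma(0,a)\ll\frac{C\tau e^{-\lambda\tau}\varepsilon\rho}{1-C\rho}.$$

Next consider $\langle m_\tau,\chi\rangle=\int\chi(X_\tau)\,dm$ for a test function $\chi$. By the ordinary chain rule, the derivatives of $\chi(X_\tau)$ at a given $(t,m)$ are majorized by $\sum_{i\ge1}|\chi|_i\sigma^i$, with the seminorms taken at $(t+\tau,m_\tau)$. By (12) and (14), the derivatives of $\langle m_\tau,\chi\rangle$ are majorized by

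$$\sum_{i\ge1}[\chi]_i\,\alpha_i(a),\tag{17}$$

where the series $\alpha_i$ do not depend on $\chi$ or on $(t,m)$. For $i\ge2$, on the curve (13),

$$\alpha_i\ll\sigma(0,a)^i+\varepsilon\,\sigma(\rho,a)^i\ll\varepsilon\big(\sigma(\rho,a)+\varepsilon^{-1/2}\sigma(0,a)\big)^i.$$

For $i=1$, the term linear in $a_1$ represents $\langle L_\tau\mu,\chi\rangle$, so by (12) its coefficient can be taken to be $e^{-\lambda\tau}$. Every other term has degree at least two in $\rho$ and carries a factor $\varepsilon\tau e^{-\lambda\tau}$. Thus

$$\alpha_1\ll\varepsilon\rho e^{-\lambda\tau}\Big(1+\frac{C\tau\rho}{1-C\rho}\Big).$$

If $C\sqrt\varepsilon\le\lambda/2$, these estimates give $\sigma(\rho,a)\ll\sigma_\tau(\rho)$ and $\alpha_i\ll\varepsilon\,\sigma_\tau(\rho)^i$ for all $i\ge1$.

Finally, by Faà di Bruno's formula, a derivative of $\varphi\circ F_\tau$ is a sum over partitions of derivatives of $\varphi$, applied to derivatives of $X_\tau$ and of $m_\tau$. The latter are distributions bounded by (17). Applying this bound in one variable $y_l$ at a time gives

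$$\mathbf M(\varphi\circ F_\tau)\ll\mathbf M\varphi(\sigma;\alpha_1,\alpha_2,\dots),$$

and the lemma follows by restriction to (13). A second point is treated like the first. ●

From now on $\rho>0$ is small enough for the series in (16) to converge, and $\beta(\rho),\ \rho\beta'(\rho)\le\lambda/4$. Let $\mathcal A$ be the Banach algebra of smooth complex functions with $\|\varphi\|=N_\varphi(\rho)<\infty$. By Lemma 3, composition with $F_\tau$ increases neither $\|\varphi\|$ nor its nonconstant part $N_\varphi(\rho)-N_\varphi(0)$.

If $T=\infty$ and $r=0$, let $\mathcal A_*$ be the closed subspace where $\varphi,D_x\varphi,D_m\varphi$ vanish at $x=y=0$, $m=\delta_0$, and put $\Omega=|x|+W_1(m,\delta_0)$. Otherwise let $\mathcal A_*=\mathcal A$ and $\Omega=\int_0^Te^{-r\tau}d\tau$. Define

$$R\varphi=\int_0^{T-t}e^{-r\tau}\,\varphi\circ F_\tau\,d\tau.$$

**Lemma 4** For $\varphi\in\mathcal A_*$, the function $W=R\varphi$ is smooth and $C^1$ in $t$. It solves $(r-\mathcal T)W=\varphi$, $W(T)=0$, and

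$$|W|\le C\rho^{-1}\varepsilon^{-1}\Omega\|\varphi\|,\qquad\rho N_W'(\rho)\le\frac8\lambda\|\varphi\|.$$

**Proof**
The first bound is immediate unless $T=\infty$ and $r=0$. In that case it holds because $\varphi$ is Lipschitz and vanishes at the rest point, which attracts exponentially. For the second, write $N_\varphi=\sum c_j\rho^j$ and $\nu=\lambda/2-\beta(\rho)\ge\lambda/4$. By Lemma 3,

$$\rho N_W'(\rho)\le\sum_{j\ge1}c_j\rho^j\int_0^\infty je^{-\nu j\tau}(1+\nu\tau)\,d\tau\le\frac2\nu\|\varphi\|.$$

This also justifies differentiation under the integral. The equation and the regularity in $t$ follow from the flow property, as in Lemma 1. ●

By (15), $D_xR$ and $D_mR$ are therefore bounded operators. It remains to invert the linear part of (9).

**Lemma 5** For sufficiently small $\rho$ and $\varepsilon$, the operator $I+\mathcal ID_xR$ is boundedly invertible on $\mathcal A_*$.

**Proof**
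The constants $C$ in this proof do not depend on $\rho$ or $\varepsilon$. For $\kappa\ge0$ and $\eta\in\mathcal A^n$ put

$$\mathcal J_\kappa\eta=\int_0^{T-t}e^{-(r+\kappa)\tau}(D_xX_\tau)^T\,(\mathcal Y\eta)\circ F_\tau\,d\tau,$$

so that $\mathcal J_0=D_xR\,\mathcal I$. Let $\|\eta\|_0$ be the part of $\|\eta\|$ with $j_0=0$. By (14), (16) and Lemma 3,

$$\|\mathcal J_\kappa\eta\|\le\frac C{\lambda+\kappa}\big(\|\eta\|_0+\varepsilon\|\eta\|\big),\qquad\|\mathcal J_\kappa-\mathcal J_{\kappa'}\|\le C|\kappa-\kappa'|.\tag{18}$$

Suppose that $\eta+\mathcal J_\kappa\eta=\eta^0$. Composition with $F_\tau$ gives (11) for $E_\tau=\eta\circ F_\tau$ and $E^0_\tau=\eta^0\circ F_\tau$. The operator $\Psi^T\mathbf Y$ in (11) is an integral with respect to $dm$. By (16) and Lemma 3, its kernel has norm at most $Ce^{-\lambda(\tau'-\tau)}$, and the nonconstant part of this norm is at most $C\rho e^{-\lambda(\tau'-\tau)}$.

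Apply $\delta^k$ to this identity, in directions $\mu_l\in\mathfrak B_{j_l}$. The resulting derivative of $E$ is bounded in $(\tau,y)$ and again satisfies (11). The new right hand side consists of the derivative of $E^0$ and of the terms in which at least one derivative falls on the kernel or on $dm$. For each $\tau$, the suprema of these right hand sides, summed with the weights of $\|\cdot\|_0$, are at most

$$\|\eta^0\|+C(\rho+\varepsilon)\|\eta\|.$$

Lemma 2 and the same summation give $\|\eta\|_0\le C\|\eta^0\|+C(\rho+\varepsilon)\|\eta\|$. Together with (18), this yields

$$\|\eta\|\le C\|(I+\mathcal J_\kappa)\eta\|\qquad\text{for all }\kappa\ge0,$$

if $\rho$ and $\varepsilon$ are small. By (18), $I+\mathcal J_\kappa$ is invertible for large $\kappa$. By the method of continuity it is invertible for $\kappa=0$. The required inverse is

$$I-\mathcal I\,(I+\mathcal J_0)^{-1}D_xR.$$

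When $T=\infty$ and $r=0$, we run this argument on the subspace $\eta(0,\delta_0)=0$. This subspace is preserved by $\mathcal J_\kappa$ and contains $D_xR\,\mathcal A_*$. It is mapped by $\mathcal I$ into $\mathcal A_*$, since both factors in the integrand of $\mathcal I\eta$ vanish at the rest point. ●

We fix such $\rho$ and $\varepsilon$, and state the main result.

**Proposition 1**
Assume A1–A4. There are $w_0>0$ and $C$, depending only on $L,n,\ell,B_1,B_2$, and real smooth functions $U_1,U_2,\dots$ on $\mathcal D$ with

$$|U_k|\le C\,\Omega\,w_0^{-k},\qquad|D_xU_k|+|D_mU_k|\le Cw_0^{-k},$$

such that for every complex $w$ with $|w|<w_0$ the series

$$U=U_0+wU_1+w^2U_2+\cdots\tag{19}$$

converges to a classical solution of (7) with $U(T)=g$. Each differentiated series $\sum_{k\ge1}w^k\partial^{\mathbf j}U_k$, $|\mathbf j|\ge1$, converges uniformly on $\mathcal D$. The coefficient $U_k$ solves the linear equation

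$$(r-\mathcal T)U_k+\mathcal ID_xU_k=\text{coefficient of }w^k\text{ in }\mathcal N(wU_1+\dots+w^{k-1}U_{k-1},w),\qquad U_k(T)=0.\tag{20}$$

**Proof**
With $W=R\varphi$, equation (9) reads

$$(I+\mathcal ID_xR)\varphi=\mathcal N(R\varphi,w).\tag{21}$$

The right hand side is built from $w$, $\mathcal GU_0$, $D_xR\varphi$ and $D_mR\varphi$ by products, restriction to the diagonal and integration with respect to $m$. By (14)–(16) and Lemma 4, it is a continuous polynomial map of $(\varphi,w)$ into $\mathcal A$.

Its values lie in $\mathcal A_*$. Indeed, when $T=\infty$ and $r=0$, the flow fixes $(0,\delta_0)$ and $L_\tau$ preserves the span of the first derivatives of $\delta_0$. So $D_xR\varphi$ and $D_mR\varphi$ vanish at the rest point, and each term of $\mathcal N$ has two factors that vanish there.

At $w=0$ the right hand side of (21) is quadratic in $\varphi$. By Lemma 5 and the analytic implicit function theorem, (21) has a unique small solution $\varphi(w)=\sum_{k\ge1}w^k\varphi_k$, holomorphic on a disc $|w|\le w_0$. Cauchy's estimates give $\|\varphi_k\|\le Cw_0^{-k}$. Put $U_k=R\varphi_k$. The bounds and the convergence follow from Lemma 4. Comparing powers of $w$ gives (20) and shows that the $U_k$ are real. ●

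**Proposition 2**
Assume A1–A4. There is $M_0$ such that the following hold for $M\ge M_0$, from every initial condition for which the strategies in question keep the state in $S_M$.

**2.1** The strategies (6), with $U$ given by (19) and $w=1/M$, are in Nash Equilibrium. The cost of player $i$ is $\sum_{k\ge0}M^{-k}U_k(t,x_i,m_{\mathbf x})$.

**2.2** At all times, the state of each player is within $C/M$ of his limit trajectory $X_\tau(t,x_i,m_{\mathbf x})$.

**2.3** If $T<\infty$ or $r>0$, the strategies obtained by truncating the expansion of (6) after the power $w^k$ are in $\epsilon$-Nash Equilibrium with $\epsilon=(C/M)^{k+1}\Omega$.

**Proof**
Use the norm $\max_i|x_i|$. The closed loop vector field is the limit field plus a term $c(t,\mathbf x)$ with $|c|\le Cw$. When $T=\infty$ and $r=0$ we also have $|c|\le Cw|\mathbf x|$. Let $\Phi_{t,s}$ be the limit flow on $S_M$ from time $t$ to time $s$. By Lemma 1, $\|D\Phi_{t,s}\|\le Ce^{-\lambda(s-t)}$. The nonlinear variation of constants formula

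$$\mathbf x(s)-\Phi_{t,s}(\mathbf x(t))=\int_t^sD\Phi_{s',s}(\mathbf x(s'))\,c(s',\mathbf x(s'))\,ds'$$

proves 2.2 and the boundedness of the trajectory. When $T=\infty$ and $r=0$, Gronwall's inequality gives exponential decay for small $w$. So the trajectory is admissible. The same argument applies to the truncated strategies.

Suppose that player $i$ uses any control $u_i$ while the others use (6). By (5) and (7),

$$\frac{dV_i}{dt}-rV_i+q+\tfrac12|u_i|^2=\tfrac12|u_i-u(t,x_i,m_{\mathbf x})|^2.\tag{22}$$

If $T=\infty$, then $e^{-rt}V_i\to0$ along admissible trajectories. Multiplying (22) by $e^{-rt}$ and integrating proves 2.1.

The truncated strategies differ from (6) by at most $(Cw)^{k+1}$. If the other players use them, then by (5) and the boundedness of $\mathcal GU$, (22) holds with an error of at most $C(Cw)^{k+1}$. Integration proves 2.3. ●

We now give conditions under which the assumptions hold.

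**Proposition 3**
In each of the following cases A1–A4 hold. Moreover, for large $M$, the strategies of Proposition 2 keep every trajectory starting in $S_M$ inside $S_M$.

**3.1** (Nonlinear games with an LQ linearization.) Let $T=\infty$, $r=0$ and $\psi(x)=x$. Let $f,q$ be analytic near the origin, with $f=A_1x+A_2z$ up to second order terms and $q=\frac12x^TQx$ up to third order terms. Suppose that $K_1=K_1^T$ and $Y$ solve

$$K_1A_1+A_1^TK_1-K_1B_1B_1^TK_1+Q=0,\qquad Y(A_1+A_2)+A_1^TY-Y(B_1+B_2)B_1^TY+Q=0,$$

and that the three matrices

$$A_{c1}=A_1-B_1B_1^TK_1,\qquad A_{c2}=A_1+A_2-(B_1+B_2)B_1^TY,\qquad A_1^T-Y(B_1+B_2)B_1^T$$

are asymptotically stable. Here $O$ and $\mathcal M$ can be chosen so that $S_M$ contains a set $\{\max_i|x_i|<c\}$ with $c>0$ independent of $M$.

**3.2** (Strongly monotone games in the whole space.) Let $T=\infty$, $f=0$, $B_1=I$, $B_2=0$, $O=R^n$ and $\mathcal M=\mathcal P(R^n)$. Suppose that $\psi$ and $q$ satisfy A2 about all points $(x,\int\psi\,dm)$. Suppose that for some $c>0$ we have $q_{xx}\ge cI$ at these points, and

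$$E\big[\big(q_x(\xi,E\psi(\xi))-q_x(\xi',E\psi(\xi'))\big)\cdot(\xi-\xi')\big]\ge c\,E|\xi-\xi'|^2$$

for all bounded random vectors $\xi,\xi'$. If $r=0$, suppose also that $q,\ q_x,\ q_zD\psi(0)$ vanish at $(0,\psi(0))$.

**3.3** (Finite horizons.) Let $T<\infty$, $O=R^n$ and $\mathcal M=\mathcal P(R^n)$. Suppose that there is a continuous decoupling field $P$ with bounded continuous derivatives $D_xP,D_mP$. This means that the trajectories of $b$, with $\Pi=P$, solve (3). Suppose also that A2 holds.

**Proof**
**3.1** At the origin, (4) splits into its mean with respect to $m$ and the deviation from the mean. The substitutions $p=Y\xi+e$ for the mean and $p=K_1\xi+e$ for the deviation make both systems triangular. By the assumptions on the three matrices, they are stable forward in $\xi$ and backward in $e$. So A3 holds for these constant coefficients, uniformly in $m$.

For initial points in a small ball of radius $R_0$, the contraction principle gives a unique small bounded solution of (3). It has size $O(R_0)$, is Lipschitz in $y$, and is time consistent by uniqueness. Assumption A3 persists by a Neumann series. The trajectories associated with $m'$, being Lipschitz in $y$, solve the system for $m$ up to data of size $CW_1(m,m')$. This gives the Lipschitz dependence on $m$.

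We have $P=K_1(x-z)+Yz+O(R_0^2)$, and hence

$$\dot x=A_{c1}x+(A_{c2}-A_{c1})z+O(R_0^2),\qquad\dot z=A_{c2}z+O(R_0^2).$$

Let $O$ be a Lyapunov ellipsoid for $A_{c1}$ of size $R_0$. Let $\mathcal M$ consist of the measures whose mean lies in a Lyapunov ellipsoid for $A_{c2}$ of size $\theta R_0$. If first $\theta$ and then $R_0$ are chosen small, both velocities point strictly inward near the boundaries. This gives the invariance in A1, and it survives a perturbation of size $C/M$. Assumptions A2 and A4 are clear.

**3.2** On $L^2(m)$ the map $G(X)=q_x(X,\int\psi(X)\,dm)$ is Lipschitz, say with constant $L_1$, and strongly monotone. For $c_1>L_1^2/(2c)$, the map $c_1I-G$ has Lipschitz constant at most $(c_1^2-2cc_1+L_1^2)^{1/2}<c_1$.

The system $\dot\xi=-p+d_1$, $\dot p=rp-c_1\xi+d_2$, $\xi_0=d_0$ is a saddle, and has a unique bounded solution for bounded data. The map $d_2\mapsto\xi$ is the Dirichlet Green operator of $c_1+r\,d/d\tau-d^2/d\tau^2$. It has a positive kernel of mass at most $1/c_1$. Thus (3), written with $d_2=c_1X-G(X)$, is a fixed point problem for a contraction on bounded paths in $L^2(m)$. The same is true of (4).

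Once the aggregate is known, the same argument in $R^n$, using $q_{xx}\ge cI$, treats each $y$ with uniform bounds. This proves A3. Assumption A1 follows as in 3.1, and A4 by uniqueness. Since the feedbacks are globally Lipschitz, the closed loop trajectories exist for all times.

**3.3** The field $b$ is globally Lipschitz, so A1 follows from Gronwall's inequality. The derivation of (10) used only the first derivatives of $P$. Solving (10) backward for $e$ and then forward for $\xi$ gives A3. For a single $y$, use $D_xP$ in place of $\mathbf P$. The feedbacks are again globally Lipschitz. ●

**Comment 1**
The first correction solves

$$(r-\mathcal T)U_1+\mathcal ID_xU_1=-\int\mathcal GU_0(x,m,y)\cdot\mathcal GU_0(y,m,y)\,dm(y).$$

Here $\mathcal GU_0(y,m,y)$ measures how a player at $y$ adjusts his control because he knows that he affects the averages. The factor $\mathcal GU_0(x,m,y)$ measures what this adjustment costs a player at $x$. For LQ data, $U_1$ corresponds to the matrix $\bar K_1$ of Ref. 1.

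**Comment 2**
The two Riccati equations in 3.1 are (30) and (31) of Ref. 1. Stability of the third matrix means that the $n$ eigenvalues of the perturbed Hamiltonian of Ref. 1 that do not belong to $A_{c2}$ lie in the open right half plane. This is stronger than the invertibility condition that suffices there for purely LQ games.

**Comment 3**
An example for 3.2, with coupling of any strength $a\ge0$, is

$$q=\tfrac12|x|^2+a\int\Big(\sqrt{1+|x-y|^2}-1\Big)dm(y).$$

In 3.3, $P$ is the gradient of a classical solution of the master equation. Such solutions are constructed on arbitrary finite horizons in Ref. 8, under displacement monotonicity and regularity conditions. Case 3.3 itself uses no monotonicity.

## 4. A SCALAR EXAMPLE

Take $n=1$, $f=q=0$, $B_1=1$, $B_2=0$, $r=0$, $\psi(x)=x$, $T<\infty$ and $g=\log(1+z^2)$. Proposition 3.3 applies with $P=0$. For $U=U(t,z)$, equation (7) becomes

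$$U_t=\tfrac12w(2-w)U_z^2,\qquad U(T,z)=g(z).$$

With $\theta=w(2-w)T$, the characteristics give

$$U(0,z)=g(y)+\tfrac12\theta\,g'(y)^2,\qquad z=y+\theta g'(y).$$

This is analytic at $w=0$, uniformly in $z$. Since $\min g''=-1/4$, the characteristics cross when $\theta>4$. On a long horizon this solution is therefore smooth only if $M$ is large.

Now add independent noises, so that $dx_i=u_i\,dt+\varsigma\,dW_i$ with $\varsigma>0$. The strategies $u_i=-wU_z$ are in equilibrium if $U$ is a classical solution, with bounded gradient, of

$$U_t+\tfrac12\varsigma^2wU_{zz}=\tfrac12w(2-w)U_z^2,\qquad U(T,z)=g(z).$$

Put $c=(2-w)/\varsigma^2$. Then $e^{-cU}$ solves a backward heat equation, which provides such a solution. For a standard normal variable $\eta$,

$$e^{-cU(0,0)}=E\,(1+w\varsigma^2T\eta^2)^{-c}.$$

By Taylor's formula, as $w\downarrow0$ the right hand side has the asymptotic expansion

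$$\sum_{k\ge0}(-w\varsigma^2T)^k\,(2k-1)!!\,\frac{c(c+1)\cdots(c+k-1)}{k!}.$$

Each term is a polynomial in $-w$ with nonnegative coefficients. So for $k\ge1$ the total coefficient of $(-w)^k$ is at least

$$\frac{2}{k\varsigma^2}\,(\varsigma^2T)^k\,(2k-1)!!,$$

and the radius of convergence is zero.

If the equilibrium costs $U(0,0)$ were given for large $M$ by a convergent series in $1/M$, the same would be true of $e^{-cU(0,0)}$. This contradicts the uniqueness of asymptotic expansions. Hence, in this game, the convergence proved in Proposition 1 fails for every $\varsigma>0$.

## 5. CONCLUSIONS

Under A1–A4, the limit game and the linear equations (20) determine an exact solution of the Hamilton–Jacobi equations of every sufficiently large deterministic game. In the three classes of Proposition 3 this solution is a Feedback Nash equilibrium from every initial state in the region considered.

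We have not shown that the equilibrium is unique. Ref. 1 exhibits multiple infinite horizon equilibria already in LQ games. Two further questions are what happens to the expansion when A3 fails, and whether the divergent series produced by noise is Borel summable to the equilibrium cost.
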